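# Assessing the chance that an average of finitely many bootstrap replicates does as well as the ideal bootstrap estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Monte Carlo bootstrap estimate in $R^d$ has an excess squared error over its conditional expectation given the data. For independent coordinates, Yatracos (2002) bounded by $O(1/d)$ the chance that this excess is at most a fraction $\alpha<1$ of its conditional mean. The conditional chance is studied here for averages of $B$ replicates with finite conditional fourth moments, without independence of the coordinates. (i) For fixed $B\ge2$, under conditional variance bounds of the size that independence would give and a $q$th moment bound in one direction, its worst-case order is exactly $d^{-\min(q,k)/2}$, where $k=\max\{2,\lceil(1-\alpha)B\rceil\}$. (ii) For all $B$ and $d$ it obeys a Bennett-type inequality, up to a one-dimensional tail term that cannot be omitted. (iii) For large $B$, under a third moment condition and concentration of the Monte Carlo error's length, it tends to zero if and only if $B$ is negligible compared with an explicit threshold.

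*MSC:* primary 62G09; 60E15; secondary 62C15; 62H12

*Keywords:* Bennett inequality; Bootstrap estimate; Cushion error; Effective dimension; Finite resampling

## 1. Introduction

A bootstrap estimate (Efron, 1979) is defined by the resampling distribution, but it is usually computed from a finite number $B$ of resamples. The computed estimate $\hat\zeta^*$ of $\zeta\in R^d$ has a larger mean square error than $\hat\zeta=E(\hat\zeta^*|\mathscr X)$, where $\mathscr X$ is the original sample. Yatracos (2002, Proposition 1) showed that in high dimension the loss is also nearly certain. With independent coordinates, bounded fourth moments and conditional variances bounded from below, the chance that the excess squared error is at most a fraction $\alpha<1$ of its conditional mean is $O(1/d)$.

Resampling whole observations makes the coordinates of $\hat\zeta^*$ dependent, even when those of the data are independent. What remains of the result in that case? What is the true rate, and how does it depend on $B$? How many resamples make the phenomenon disappear?

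These questions are answered for averages of replicates with finite conditional fourth moments. Such averages include the bootstrap estimates of bias, of mean square error and of probabilities, as well as bagged estimates. For them $\hat\zeta$ is the ideal bootstrap estimate.

For fixed $B\ge2$, independence is replaced by two conditional moment bounds, given in (4) below. The worst-case chance then has exact order $d^{-\min(q,k)/2}$, where $k=\max\{2,\lceil(1-\alpha)B\rceil\}$ and $q\ge 2$ is the number of moments controlled in the direction of $\hat\zeta-\zeta$ (Proposition 1). With enough such moments, the exponent of $d$ grows linearly in $B$.

For arbitrary $B$, an inequality of Bennett–Fuk–Nagaev type is proved with explicit constants and no condition relating $B$ to $d$ (Proposition 2). When $\hat\zeta=\zeta$, it determines the logarithm of the worst-case chance up to a factor depending only on $\alpha$, for every $B$ and every effective dimension (Corollary 1). Proposition 3 locates the critical number of resamples when the Monte Carlo error has concentrated length and its component along $\hat\zeta-\zeta$ is nearly normal. Corollary 2 treats the resampling of whole observations for a mean.

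## 2. The setting, the earlier work and the approach

### 2.1. The setting

A star on $P$, $E$ and $\mathrm{Var}$ denotes conditioning on $\mathscr X$. Put
$$b=\hat\zeta-\zeta,\qquad S=\hat\zeta^*-\hat\zeta,\qquad \tau=E^*\|S\|^2=\sum_{i=1}^d\mathrm{Var}^*\hat\zeta^*_i,$$
and assume $0<\tau<\infty$. The excess squared error is
$$Q=\|\hat\zeta^*-\zeta\|^2-\|\hat\zeta-\zeta\|^2=\|S\|^2+2\langle b,S\rangle ,$$
and $E^*Q=\tau$. For $0\le\alpha<1$ let
$$p_\alpha=P^*(Q\le\alpha\tau),\qquad \varepsilon=1-\alpha .$$
Yatracos (2002) calls $\alpha\tau$ the cushion error. If the $\hat\zeta_i^*$ are independent, $E(\hat\zeta_i^*-\zeta_i)^4\le M$ and $\mathrm{Var}^*\hat\zeta_i^*>\sigma^2>0$, his bound reads
$$Ep_\alpha\le \frac{M}{d\varepsilon^2\sigma^4}.\tag{1}$$

The estimate is called an *average of $B$ replicates* if $S=B^{-1}(U_1+\dots+U_B)$, where, given $\mathscr X$, the $U_j$ are independent copies of a centred vector $U$ with $E^*\|U\|^4<\infty$. In the nonparametric bootstrap $U$ takes finitely many values, so this moment is finite for every statistic and every sample. Let $\Gamma=E^*UU'$ and $\gamma=\operatorname{tr}\Gamma$. Then $\tau=\gamma/B$, and $Q\le\alpha\tau$ means
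$$\Big\|\sum_jU_j\Big\|^2+2B\sum_j\langle b,U_j\rangle\le\alpha B\gamma .\tag{2}$$

Two scale-free quantities will be used:
$$\delta=\frac{\mathrm{Var}^*\|U\|^2+\operatorname{tr}\Gamma^2}{\gamma^2},\qquad
D=\frac{\gamma^2}{B^{-1}\mathrm{Var}^*(\|U\|^2+2B\langle b,U\rangle)+2(1+B^{-1})\operatorname{tr}\Gamma^2}.\tag{3}$$
The number $D$ acts as an effective dimension. It becomes $\tau^2/\mathrm{Var}^*Q$ if $1+B^{-1}$ is changed to $1-B^{-1}$.

Rates in $d$ are stated under the condition that, for some $q\ge2$ and $K$,
$$\delta\le K/d,\qquad E^*|\langle b,U\rangle|^q\le K\gamma^qd^{-q/2}.\tag{4}$$
Suppose, for instance, that the coordinates of $U$ have conditional variances bounded from below and conditional absolute moments of order $\max(4,q)$ bounded from above, and that $\|b\|^2=O(d)$. If they are conditionally independent, (4) holds with $K$ free of $d$, by the Marcinkiewicz–Zygmund inequality. Splitting the coordinates into classes gives the same conclusion for dependence of bounded range.

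### 2.2. The earlier work and the approach

The choice of $B$ for scalar quantities is studied by Hall (1986) and Andrews and Buchinsky (2000). Lam and Liu (2022) and Paul and Kuchibhotla (2026) obtain valid confidence sets with fixed $B$. Their criterion is coverage, whereas $p_\alpha$ compares point estimates.

Bounding $p_\alpha$ is a lower tail problem for a shifted squared norm. With conditionally independent coordinates, $Q$ is a sum of independent variables, and the inequalities of Bennett (1962) and Fuk and Nagaev (1971) apply. Otherwise $Q$ contains a degenerate $U$-statistic. The exponential bound of Giné et al. (2000) for such statistics needs bounded kernels. For Gaussian $S$ and $b=0$, the lower tail bound is due to Laurent and Massart (2000). Oliveira (2016) showed, for sample covariance matrices, that lower tails can be sub-Gaussian under fourth moment assumptions alone.

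The closest results known to us for non-Gaussian sums are those of Spokoiny (2023; 2024, Theorem B.17). They concern unshifted sums. The later one needs a directional fourth moment bound and a number of summands at least proportional to an effective dimension. Gaussian approximation on balls also requires, in general, an effective dimension smaller in order than the number of summands (Fang and Koike, 2024; Naumov et al., 2026). These results therefore do not reach the regime of (1), where $B$ is fixed and $d$ increases.

Two arguments are used below. For fixed $B$, forests are counted in a graph that records which replicates fail to be nearly orthogonal. For general $B$, $\exp(-t\|S\|^2)$ is written as a Gaussian average of complex exponentials, the characteristic function route also taken by Spokoiny (2023). It is combined with $|\varphi|\le\exp\{(|\varphi|^2-1)/2\}$, a classical device for concentration functions (Esseen, 1968), and with Fuk–Nagaev truncation. The additional ingredient is Lemma 1. It uses positive definiteness in place of a local expansion, so no relation between $B$ and $d$ is needed.

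## 3. Examples

Example 1 explains why conditional quantities appear in the results. Example 2 supplies the lower bounds. Example 3 shows the effect of resampling whole observations.

**Example 1.** The order in (1) cannot be improved under its own unconditional assumptions. Let $d\ge2$, and let $\mathscr X$ consist of independent Bernoulli variables $\chi_1,\dots,\chi_d$ with mean $d^{-2}$. Let $s_1,\dots,s_d$ be further independent symmetric signs, and put
$$\zeta=0,\qquad \hat\zeta_i^*=(1-\chi_i)s_i+\chi_i\sqrt d\,(1+s_i).$$
The coordinates are independent, with fourth moments at most 9 and conditional variances at least 1. If exactly one $\chi_i$ equals 1 and its sign is $-1$, then $\|\hat\zeta^*\|^2=d-1<d=\|\hat\zeta\|^2$. Hence $Ep_\alpha\ge(2d)^{-1}(1-d^{-2})^{d-1}\ge1/(3d)$.

**Example 2.** Let $e_1,\dots,e_d$ be the coordinate vectors. In (a) and (b), $B\ge2$ is fixed, $d\ge4$, and $k=\max\{2,\lceil\varepsilon B\rceil\}$, so that $k\le B$.

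(a) Let $b=0$, and let $u_1,\dots,u_k$ be equally spaced points on the unit circle in the plane of $e_1,e_2$. With probability $d^{-1/2}$ let $U$ be uniform on these points, and otherwise uniform on $\pm e_3,\dots,\pm e_d$. Then $\|U\|=\gamma=1$ and $\delta\le d^{-1}+(d-2)^{-1}$, so (4) holds with $K=3$.

With probability $(1+o(1))k^{-k}d^{-k/2}$, the first $k$ replicates are $u_1,\dots,u_k$ and the others lie on distinct axes. The left side of (2) is then $B-k\le\alpha B$. Thus $p_\alpha\ge cd^{-k/2}$ for large $d$, with $c>0$ free of $d$.

(b) Let $Y$ be uniform on $\pm e_2,\dots,\pm e_d$, and let $\chi$ be an independent Bernoulli variable with mean $\theta=d^{-q/2}$, where $q\ge2$. Take $U=Y+(\theta-\chi)e_1$ and $b=e_1$. Then $\gamma\ge1$, $\delta\le\theta+\theta^2+(d-1)^{-1}$ and $E^*|\langle b,U\rangle|^q\le\theta$. Again (4) holds with $K=3$.

With probability $(1+o(1))B\theta$, exactly one $\chi_j$ is 1 and the $Y_j$ lie on distinct axes. The left side of (2) is then $B+(B\theta-1)^2+2B(B\theta-1)$, which tends to $1-B<0$. Thus $p_\alpha\ge cd^{-q/2}$ for large $d$.

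(c) Let $B\ge1$, $b=0$ and $U=\chi Y$. Here $Y$ is uniform on $\pm e_1,\dots,\pm e_d$, and $\chi$ is an independent Bernoulli variable with fixed mean $\theta\in(0,1)$. As $d$ increases, $D$ tends to $D_\infty=B\theta/(1-\theta)$. Since (2) holds when all the $U_j$ vanish,
$$p_\alpha\ge(1-\theta)^B=(1+D_\infty/B)^{-B}.$$

**Example 3.** Let $\hat\zeta^*$ be the average of $B$ bootstrap means, each computed from $n$ draws with replacement from $X_1,\dots,X_n\in R^d$. If every observation is drawn exactly $B$ times in total, then $Q=0$. Hence
$$p_\alpha\ge \frac{(nB)!}{(B!)^nn^{nB}},$$
whatever the dimension. For fixed $n$ and $B$ the chance does not tend to zero with $d$, even if the data have independent coordinates. Under dependence, $d$ must therefore give way to quantities such as those in (3).

## 4. Two geometries

This section gives motivation only and is not used in the proofs.

### 4.1. A geometry for the replicates

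Take $\gamma=1$ and $\delta$ small. Then $U_1,\dots,U_B$ are typically close to an orthonormal system, and their sum has squared length near $B$. To reduce this to $\alpha B$, at least $\lceil\varepsilon B\rceil$ replicates must leave the system, through an unusual length or a noticeable inner product. Each departure should cost a factor $\sqrt\delta$ or less in probability. Example 2(a) pays exactly this price.

### 4.2. A geometry for $\hat\zeta^*$, $\hat\zeta$ and $\zeta$

If $\|S\|^2$ is close to $\tau$, the event $Q\le\alpha\tau$ asks that $\hat\zeta^*$ move from $\hat\zeta$ towards $\zeta$ far enough to make $2\langle b,S\rangle\le-\varepsilon\tau$. The left side is of size $B^{-1/2}$ and the right side of size $B^{-1}$. They balance when $B$ is of order
$$B_0=\frac{\gamma^2}{4\,b'\Gamma b}.$$

## 5. Confirming the geometries and the examples

**Proposition 1.** *Let $\hat\zeta^*$ be an average of $B\ge2$ replicates, let $0\le\alpha<1$, and put $k=\max\{2,\lceil(1-\alpha)B\rceil\}$.*

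(a) *There are $C,\eta>0$, depending only on $B$ and $\alpha$, such that*
$$p_\alpha\le C\delta^{k/2}+B\,P^*(2B\langle b,U\rangle<-\eta\gamma).$$

(b) *Under (4),*
$$p_\alpha\le C'd^{-\min(q,k)/2},$$
*with $C'$ depending only on $B,\alpha,q,K$. For every such $B$ and $\alpha$, every $q\ge2$ and every $K\ge3$, this is the exact order, as $d\to\infty$, of the supremum of $p_\alpha$ over the vectors $b$ and the laws of $U$ satisfying (4).*

**Proof.** (a) Rescale so that $\gamma=1$. It may be assumed that $\delta\le1$. Take
$$\eta=\frac{\lfloor\alpha B\rfloor+1-\alpha B}{4B^2}.$$
Let $\mathcal E$ be the event that (2) holds and $2B\langle b,U_j\rangle\ge-\eta$ for all $j$. It suffices to prove $P^*(\mathcal E)\le C\delta^{k/2}$. On $\mathcal E$,
$$\Big\|\sum_{j=1}^BU_j\Big\|^2\le(\alpha+\eta)B.\tag{5}$$

Let $J$ be the set of $j\in\{1,\dots,B\}$ with $|\|U_j\|^2-1|>\eta$, and let $J^c$ be its complement. Merge the replicates in $J$ into one vector $U_0=\sum_{j\in J}U_j$. By (5), $\|U_0\|\le\sqrt{2B}+\sqrt2B\le3B$. Form a graph on $\{0\}\cup J^c$ by joining distinct $i,j$ when $|\langle U_i,U_j\rangle|>\eta$. On $\mathcal E$ the vector at every vertex has length at most $3B$.

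Let $I$ be the set of isolated vertices in $J^c$. Let $W$ be the sum of their vectors, and $\tilde W$ the sum over all other vertices, including 0. Then
$$\|W+\tilde W\|^2\ge\|W\|^2+2\langle W,\tilde W\rangle\ge|I|(1-\eta-2B\eta).$$
With (5), this gives
$$|I|\le\alpha B+(2B+2B^2)\eta<\lfloor\alpha B\rfloor+1 .$$
If $m$ is the number of non-isolated vertices in $J^c$, it follows that
$$|J|+m\ge B-\lfloor\alpha B\rfloor=\lceil\varepsilon B\rceil\ge1.$$
If $J$ is empty, then $U_0=0$ and the vertex 0 is isolated, so $m\ge2$. In all cases,
$$2|J|+m\ge k.\tag{6}$$

Choose a spanning tree in each component of the graph. The number of possible pairs formed by $J$ and the resulting forest depends only on $B$. Fix such a pair satisfying (6), and consider the event that

- $|\|U_j\|^2-1|>\eta$ for all $j\in J$,
- the vectors at all vertices have length at most $3B$, and
- $|\langle U_i,U_j\rangle|>\eta$ along each edge of the forest.

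These events cover $\mathcal E$. By Chebyshev's inequality, the first requirement has probability at most $(\delta/\eta^2)^{|J|}$. Condition on $(U_j)_{j\in J}$, which fixes $U_0$. The largest eigenvalue of $\Gamma$ is at most $(\operatorname{tr}\Gamma^2)^{1/2}\le\sqrt\delta$, and $E^*\langle U_1,U_2\rangle^2=\operatorname{tr}\Gamma^2$. Therefore
$$\sup_{\|u\|\le3B}P^*(|\langle u,U\rangle|>\eta)\le\frac{9B^2\sqrt\delta}{\eta^2},\qquad
P^*(|\langle U_1,U_2\rangle|>\eta)\le\frac{\delta}{\eta^2}.\tag{7}$$

In the tree containing 0, integrate out leaves other than 0, one at a time, using the first bound in (7). In every other tree with an edge, integrate out leaves until a single edge remains, and then use the second bound. Each of the $m$ non-isolated vertices in $J^c$ contributes at most a constant times $\sqrt\delta$. The event thus has probability at most a constant times $\delta^{|J|+m/2}\le\delta^{k/2}$. Summing over the pairs proves (a).

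(b) The upper bound follows from (a) and Markov's inequality. The lower bound is given by Examples 2(a) and 2(b). $\square$

**Remark 1.** If (4) holds almost surely, the same upper bound holds for the unconditional chance $Ep_\alpha$. It is of smaller order than (1) whenever $q>2$ and $(1-\alpha)B>2$. For $\alpha=0$ and $q\ge B$, the order is $d^{-B/2}$.

The constant in Proposition 1 grows quickly with $B$. A bound that is useful for all $B$ rests on the next lemma.

**Lemma 1.** *Let $\nu$ be a finite measure on $R^d$ with finite second moments. Put $A=\int zz'\,\nu(dz)$ and $F(g)=\int\cos\langle g,z\rangle\,\nu(dz)$. If $G$ is standard normal in $R^d$, then*
$$\log Ee^{F(G)}\le EF(G)+\tfrac14\operatorname{tr}A^2 .$$

**Proof.** Symmetrising $\nu$ changes neither $F$ nor $A$, so assume it is symmetric. Fix $\lambda\in[0,1]$, and put $h=e^{\lambda F}$ and $H=Eh(G)$. Then
$$h(g)=\int\cos\langle g,w\rangle\,\mu(dw),\qquad\mu=\sum_{j\ge0}\frac{\lambda^j\nu^{*j}}{j!},$$
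where $\nu^{*j}$ is the $j$-fold convolution. The measure $\mu$ is positive and finite, with finite second moments.

Fix a unit vector $u$, put $a=\lambda u'Au$, and define the entire function
$$f(s)=H^{-1}\int\cosh(s\langle w,u\rangle)\,e^{-\|w\|^2/2}\mu(dw).$$
The identity $E[\cos\langle G,w\rangle\cos(s\langle G,u\rangle)]=e^{-(\|w\|^2+s^2)/2}\cosh(s\langle w,u\rangle)$ gives, for real $s$,
$$E[h(G)\cos(s\langle G,u\rangle)]=He^{-s^2/2}f(s),\tag{8}$$
$$-E[\partial_u^2h(G)\cos(s\langle G,u\rangle)]=He^{-s^2/2}f''(s),\tag{9}$$
where $\partial_u$ is the derivative in the direction $u$.

Since $\partial_u^2F\ge-u'Au$,
$$\partial_u^2h=h\{\lambda\partial_u^2F+\lambda^2(\partial_uF)^2\}\ge-ah .$$
At $s=0$, (9) now gives $f''(0)\le a$. It also gives $E\partial_u^2h(G)\le0$, because $f''(0)\ge0$. Hence $E|\partial_u^2h(G)|$ is at most twice the mean of the negative part, and so at most $2aH$. By (9),
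$$f''(s)\le2ae^{s^2/2}\quad\text{for all real }s.\tag{10}$$

The function $f''$ is a power series in $s^2$ with nonnegative coefficients, so it is convex in $s^2$. Interpolating between $s^2=0$ and $s^2=1$ yields
$$f''(s)\le a\{1+(2\sqrt e-1)s^2\},\qquad s^2\le1 .$$
Use this for $s^2\le1$, noting that $2\sqrt e-1<5/2$, and use (10) for $s^2>1$. For all real $s$,
$$f''(s)\le a\Big(1+\frac{5s^2}2+\frac{s^4}2\Big)e^{s^2/2}=a\,\frac{d^2}{ds^2}\Big(\frac{s^2}2e^{s^2/2}\Big).$$
As $f(0)=1$ and $f'(0)=0$, it follows that $f(s)\le1+\frac12as^2e^{s^2/2}$.

Insert this in (8), with $z=su$. For every $z\in R^d$,
$$H^{-1}E[h(G)\cos\langle G,z\rangle]\le E\cos\langle G,z\rangle+\tfrac12\lambda z'Az .$$
Integration with respect to $\nu$ gives
$$\frac d{d\lambda}\log Ee^{\lambda F(G)}\le EF(G)+\tfrac12\lambda\operatorname{tr}A^2 .$$
Integrating over $\lambda\in[0,1]$ completes the proof. $\square$

The next result does not require identically distributed summands.

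**Proposition 2.** *Let $S=Z_1+\dots+Z_N$, where, given $\mathscr X$, the $Z_j$ are independent and centred, with finite fourth moments and covariance matrices $\Lambda_j$. Put $\Lambda=\sum_j\Lambda_j$, $\xi_j=\|Z_j\|^2+2\langle b,Z_j\rangle$, and*
$$V=\sum_j\mathrm{Var}^*\xi_j+2\operatorname{tr}\Lambda^2+2\sum_j\operatorname{tr}\Lambda_j^2 .$$
*For $x>0$, $y\ge0$ and $\ell=y+\max_j\operatorname{tr}\Lambda_j$,*
$$P^*(Q\le\tau-x)\le\sum_jP^*(2\langle b,Z_j\rangle<-y)+\Big(1+\frac{8x\ell}V\Big)^{-x/(16\ell)}.\tag{11}$$
*The last term is at most $\exp\{-x^2/(2V+8x\ell)\}$.*

**Proof.** Fix $t>0$ and write $\tau_j=\operatorname{tr}\Lambda_j$. Let $I_j$ be the indicator of $2\langle b,Z_j\rangle\ge-y$, and put
$$w_j=I_je^{-2t\langle b,Z_j\rangle}\le e^{ty},\qquad
\varphi_j(g)=e^{t\tau_j}E^*\big[w_je^{i\sqrt{2t}\langle g,Z_j\rangle}\big].$$
Let $E_G$ denote integration over an independent standard normal vector $G$. Since $e^{-t\|S\|^2}=E_Ge^{i\sqrt{2t}\langle G,S\rangle}$ and $|\varphi_j|\le\exp\{(|\varphi_j|^2-1)/2\}$,
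$$L(t):=E^*\Big[e^{-t(Q-\tau)}\prod_jI_j\Big]=E_G\prod_j\varphi_j(G)\le E_Ge^{F(G)-N/2},\tag{12}$$
where $F=\frac12\sum_j|\varphi_j|^2$.

Let a tilde denote a conditionally independent copy. Then
$$|\varphi_j(g)|^2=e^{2t\tau_j}E^*\big[w_j\tilde w_j\cos(\sqrt{2t}\langle g,Z_j-\tilde Z_j\rangle)\big].$$
Thus $F$ has the form required in Lemma 1, with
$$A=t\sum_je^{2t\tau_j}E^*\big[w_j\tilde w_j(Z_j-\tilde Z_j)(Z_j-\tilde Z_j)'\big].$$
In the order of nonnegative definite matrices, $0\le A\le2te^{2t\ell}\Lambda$. Hence
$$\tfrac14\operatorname{tr}A^2\le t^2e^{4t\ell}\operatorname{tr}\Lambda^2.\tag{13}$$

Next, $E_G|\varphi_j(G)|^2=E^*[I_j\tilde I_je^{-t\Delta_j}]$, where
$$\Delta_j=\|Z_j-\tilde Z_j\|^2+2\langle b,Z_j+\tilde Z_j\rangle-2\tau_j=(\xi_j-\tau_j)+(\tilde\xi_j-\tau_j)-2\langle Z_j,\tilde Z_j\rangle .$$
The last three terms are centred and uncorrelated, so
$$E^*\Delta_j=0,\qquad E^*\Delta_j^2=2\mathrm{Var}^*\xi_j+4\operatorname{tr}\Lambda_j^2 .$$
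Also, $\Delta_j\ge-2\ell$ when $I_j\tilde I_j=1$. For every real $u$,
$$1\{u\ge-2\ell\}e^{-tu}\le1-tu+\tfrac12t^2u^2e^{2t\ell}.\tag{14}$$
For $u\ge-2\ell$ this follows from Taylor's formula, and for $u<-2\ell$ the right side is positive. Therefore
$$E_GF(G)-\frac N2\le\frac{t^2}2e^{2t\ell}\sum_j(\mathrm{Var}^*\xi_j+2\operatorname{tr}\Lambda_j^2).\tag{15}$$

By Lemma 1, (12), (13) and (15), $\log L(t)\le\frac12t^2e^{4t\ell}V$. Markov's inequality gives
$$P^*(Q\le\tau-x)\le\sum_jP^*(I_j=0)+\exp\{-tx+\tfrac12t^2e^{4t\ell}V\}.$$
Choose $t=(8\ell)^{-1}\log(1+8x\ell/V)$. The inequality $ue^u\le(e^{2u}-1)/2$, applied at $u=4t\ell$, shows that $te^{4t\ell}\le x/V$. The exponent is then at most $-tx/2$, which proves (11). The last assertion follows from $\log(1+u)\ge2u/(2+u)$ for $u\ge0$. $\square$

**Remark 2.** Since $Q=\sum_j\xi_j+2\sum_{i<j}\langle Z_i,Z_j\rangle$ has uncorrelated terms,
$$V=\mathrm{Var}^*Q+4\sum_j\operatorname{tr}\Lambda_j^2 .$$
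For $N\ge2$ identically distributed summands, $V\le\frac{N+1}{N-1}\mathrm{Var}^*Q$. So (11) uses essentially the true variance. Only the scalars $\langle b,Z_j\rangle$ are truncated, and only from below.

**Remark 3.** Second moments suffice for a version of (11). Fix $u_0>0$. The quadratic term in (14) can be omitted for $u<-2\ell$ and replaced by $tu$ for $u>u_0$. The same proof then gives (11) with $V$ replaced by
$$2\operatorname{tr}\Lambda^2+\tfrac12\sum_jE^*[\Delta_j^2;\,-2\ell\le\Delta_j\le u_0],$$
and with $x$ replaced on the right side by $x-\frac12\sum_jE^*[\Delta_j;\Delta_j>u_0]$, provided this is positive.

**Corollary 1.** *Let $\hat\zeta^*$ be an average of $B\ge1$ replicates. For every $\kappa\ge0$,*
$$p_\alpha\le B\,P^*(2B\langle b,U\rangle<-\kappa\gamma)+\Big(1+\frac{8\varepsilon(1+\kappa)D}B\Big)^{-\varepsilon B/(16(1+\kappa))}.\tag{16}$$
*For $D_0>0$, let $\bar p$ be the supremum of $p_\alpha$ over all dimensions and all laws of $U$, subject to $b=0$ and $D\ge D_0$. Then*
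$$\frac{\varepsilon^2}{16}\,B\log\Big(1+\frac{D_0}B\Big)\le-\log\bar p\le B\log\Big(1+\frac{D_0}B\Big).$$

**Proof.** Apply Proposition 2 with $Z_j=U_j/B$, $x=\varepsilon\gamma/B$ and $y=\kappa\gamma/B^2$. Then $V=\tau^2/D$ and $\ell=(1+\kappa)\gamma/B^2$, which gives (16). For $b=0$, take $\kappa=0$ and use $\log(1+8\varepsilon u)\ge\varepsilon\log(1+u)$. The other inequality follows from Example 2(c), by taking $D_\infty>D_0$ and $d$ large, and then letting $D_\infty$ decrease to $D_0$. $\square$

The first term in (16) cannot be dropped. In Example 2(b) with $q=2$ and $B$ fixed, $D$ is of order $d$ and $p_\alpha\ge c/d$. The second term is $o(1/d)$ as soon as $\varepsilon B>16(1+\kappa)$.

The threshold of Section 4.2 is confirmed with the following form of the Berry–Esseen theorem, where $\Phi$ is the standard normal distribution function.

**Theorem 1** (Shevtsova, 2011). *Consider $B$ i.i.d. variables with mean 0, variance 1 and third absolute moment $\rho$. The distribution function of their sum divided by $\sqrt B$ differs from $\Phi$ by at most $0.4748\rho/\sqrt B$.*

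**Proposition 3.** *Let $\hat\zeta^*$ be an average of $B\ge2$ replicates, with $b'\Gamma b>0$. Put*
$$\rho=\frac{E^*|\langle b,U\rangle|^3}{(b'\Gamma b)^{3/2}},\qquad
v=\frac{\mathrm{Var}^*\|S\|^2}{\tau^2}=\frac{B^{-1}\mathrm{Var}^*\|U\|^2+2(1-B^{-1})\operatorname{tr}\Gamma^2}{\gamma^2}.$$
*Then, with $B_0=\gamma^2/(4b'\Gamma b)$,*
$$\big|p_\alpha-\Phi(-\varepsilon\sqrt{B_0/B})\big|\le\frac\rho{2\sqrt B}+2\Big(\frac v{\varepsilon^2}\Big)^{1/3}.$$
*In particular, if $\alpha$ is fixed, $\rho^2/B\to0$ and $v\to0$, then $p_\alpha\to0$ if and only if $B/B_0\to0$.*

**Proof.** Put $h=(v/\varepsilon^2)^{1/3}>0$. The claim is trivial for $h>1/2$, so let $h\le1/2$. By Chebyshev's inequality, $|\|S\|^2-\tau|\le h\varepsilon\tau$ with conditional probability at least $1-h$. Thus
$$P^*\{2\langle b,S\rangle\le-(1+h)\varepsilon\tau\}-h\le p_\alpha\le P^*\{2\langle b,S\rangle\le-(1-h)\varepsilon\tau\}+h .$$
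The ratio of $\tau$ to the conditional standard deviation of $2\langle b,S\rangle$ is $\sqrt{B_0/B}$. By Theorem 1, the two probabilities are within $\rho/(2\sqrt B)$ of $\Phi(-(1\pm h)\varepsilon\sqrt{B_0/B})$. Finally, $u\Phi'(u)\le1/4$ for $u\ge0$, so
$$|\Phi(-(1\pm h)u)-\Phi(-u)|\le\tfrac14|\log(1\pm h)|\le h/2.\qquad\square$$

**Remark 4.** The coefficient 2 of $V$ in the last bound of Proposition 2 cannot be lowered. Let $U$ consist of independent symmetric signs, fix $z>0$, and take $b=d\,e_1/(2z\sqrt B)$ and $\kappa=\sqrt B/z$. The first term of (16) vanishes, and $B_0/B=z^2$. As $B,d\to\infty$, the choices in Corollary 1 give $x^2/V\to\varepsilon^2z^2$ and $x\ell/V\to0$, while $p_\alpha\to\Phi(-\varepsilon z)$ by Proposition 3. The claim follows because $\log\Phi(-u)\sim-u^2/2$ as $u\to\infty$.

Example 3 can now be completed.

**Corollary 2.** *In Example 3, let $n\ge2$, $B\ge1$ and $\hat C=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$.*

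(a) *For every sample with $\hat C\ne0$, and with $r=(\operatorname{tr}\hat C)^2/\operatorname{tr}\hat C^2$,*
$$P^*(\|S\|^2\le\alpha\tau)\le e^{-\varepsilon^2r/16}.$$

(b) *If the $X_i$ are i.i.d. $N(\zeta,I_d)$, then, for an absolute constant $c>0$,*
$$\tfrac12\Phi\big(-\sqrt{d/(2B)}\big)\le Ep_\alpha\le4\exp\{-c\,\varepsilon^2\min(n,d/B)\}.$$
*For fixed $\alpha$ and $n\to\infty$, therefore, $Ep_\alpha\to0$ if and only if $B/d\to0$.*

**Proof.** (a) Apply Proposition 2, with $b=0$ and $y=0$, to the $N=nB$ individual draws $Z_j=(X_j^*-\bar X)/N$. Here $\tau=\operatorname{tr}\hat C/N$ and $\ell=\tau/N$. Moreover,
$$E^*\|X_1^*-\bar X\|^4\le n^{-1}\sum_{i,j}\langle X_i-\bar X,X_j-\bar X\rangle^2=n\operatorname{tr}\hat C^2 .$$
Hence $V\le(n/N+2+2/N)\tau^2/r\le4\tau^2/r$. Since $r\le\operatorname{rank}\hat C\le N$, the choice $x=\varepsilon\tau$ gives $x\ell\le\tau^2/r$. The last bound of Proposition 2 yields (a).

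(b) The vector $b=\bar X-\zeta$ is $N(0,I_d/n)$. It is independent of the residuals $X_i-\bar X$ and of the resampled indices, which together determine $S$ and $\tau$. Given these, $Q$ is $N(\|S\|^2,4\|S\|^2/n)$.

When $\|S\|^2\le2\tau$, this law gives $\{Q\le\alpha\tau\}$ probability at least $\Phi(-\sqrt{n\tau/2})$. By Markov's inequality, $P^*(\|S\|^2\le2\tau)\ge1/2$. The function $\Phi(-\sqrt u)$ is convex and decreasing, and $E(n\tau)\le d/B$. Jensen's inequality gives the lower bound.

When $\|S\|^2>(1-\varepsilon/2)\tau$, one has $(\|S\|^2-\alpha\tau)/\|S\|\ge\varepsilon\sqrt\tau/2$, and the same probability is at most $\exp(-\varepsilon^2n\tau/32)$. With (a),
$$Ep_\alpha\le Ee^{-\varepsilon^2r/64}+Ee^{-\varepsilon^2\operatorname{tr}\hat C/(32B)}.\tag{17}$$
The corresponding bound holds conditionally on the residuals, without the expectations on the right.

The matrix $n\hat C$ is distributed as $Y'Y$, where $Y$ is an $(n-1)\times d$ standard normal matrix. Let $m_1\le m_2$ be its two dimensions. The chi-square bound of Laurent and Massart (2000, Lemma 1) and the operator norm bound of Davidson and Szarek (2001, Theorem II.13) give
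$$P(\operatorname{tr}Y'Y<m_1m_2/2)\le e^{-m_1m_2/16},\qquad P(\|Y\|_{\rm op}>3\sqrt{m_2})\le e^{-m_2/2}.$$
Outside these two events, $\operatorname{tr}\hat C\ge d/4$ and $r\ge\operatorname{tr}\hat C/\|\hat C\|_{\rm op}\ge m_1/18$. The conditional form of (17) then gives
$$Ep_\alpha\le e^{-m_1m_2/16}+e^{-m_2/2}+e^{-\varepsilon^2m_1/1152}+e^{-\varepsilon^2d/(128B)}.$$
The upper bound follows, since $m_1\ge\min(n,d)/2$. $\square$

## 6. Discussion

For averages of replicates, the loss found by Yatracos (2002) does not need independent coordinates. Under (4), with enough moments in the direction of $b$, it is far more certain than (1) indicates. Additional resamples reduce its mean $\gamma/B$. Under the conditions of Proposition 3, however, they do not make it less than nearly certain until $B$ is comparable with $B_0$.

The threshold involves the unknown $b$, but $B_0\ge\gamma^2/(4\|\Gamma\|_{\rm op}\|b\|^2)$. It is at least of order $d$ when $\gamma$ and $\|b\|^2$ are of order $d$ and $\|\Gamma\|_{\rm op}$ is bounded. In such problems $B$ should grow with the dimension.

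The results have limits. The constant $1/16$ in (11) is not claimed to be the best. Sample quantiles and sample variances of the replicates are not averages in the sense of Section 2.1. If their coordinates are conditionally independent, Proposition 2 applies with the coordinates as summands, but with dependent coordinates they are not covered.

## References

Andrews, D.W.K., Buchinsky, M., 2000. A three-step method for choosing the number of bootstrap repetitions. Econometrica 68, 23–51.

Bennett, G., 1962. Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc. 57, 33–45.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, Amsterdam, pp. 317–366.

Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1–26.

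Esseen, C.G., 1968. On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9, 290–308.

Fang, X., Koike, Y., 2024. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. Ann. Appl. Probab. 34. arXiv:2009.00339.

Fuk, D.Kh., Nagaev, S.V., 1971. Probability inequalities for sums of independent random variables. Theory Probab. Appl. 16, 643–660.

Giné, E., Latała, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkhäuser, Boston, pp. 13–38.

Hall, P., 1986. On the number of bootstrap simulations required to construct a confidence interval. Ann. Statist. 14, 1453–1462.

Lam, H., Liu, Z., 2022. Bootstrap in high dimension with low computation. arXiv:2210.10974.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302–1338.

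Naumov, A., Samsonov, S., Spokoiny, V., Ulyanov, V., 2026. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166, 1175–1194.

Paul, M., Kuchibhotla, A.K., 2026. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

Shevtsova, I., 2011. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

Spokoiny, V., 2023. Concentration of a high dimensional sub-gaussian vector. arXiv:2305.07885.

Spokoiny, V., 2024. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.

Yatracos, Y., 2002. Assessing the quality of bootstrap samples and of the bootstrap estimates obtained with finite resampling. Statist. Probab. Lett. 59, 281–292.
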